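# One-Shot Generative Flows from Finite Batches: Sharp Rates and Universal Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative flow with straight trajectories can be sampled with one velocity evaluation. We determine, up to logarithmic factors, how closely this can be achieved when the interpolating process sees the target only through a batch of $k$ samples. Suppose the process has root-mean-square speed at most $L$, and put $n=k\min\{k,\log L\}$. For targets on $[0,1]^d$, $d\ge2$, the best worst-case distance from straightness in $L^p$ and the best worst-case one-step error in $W_p$ are both $n^{-1/\max\{d,2p\}}$, up to logarithms. The lower bound holds for every source, interpolation path and minibatch coupling. The upper bound is attained with a Gaussian source and independent endpoints. In high dimension, one-step generation of Gaussian mixtures requires an exponentially large batch, even at unbounded speed. Under a mild moment condition, this remains true when the interpolant is tuned to the target with exponentially many bits of precomputation.

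## 1 Introduction

Stochastic interpolants [2], flow matching [3] and rectified flows [4] start from a random path $X_\bullet$ joining a source $P_0$ to a target $P$. They learn $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$ and sample by solving
$$\partial_t\phi_t(x)=v_t(\phi_t(x)),\qquad \phi_0(x)=x .$$
If the trajectories of $\phi$ have no acceleration, the single Euler step $x+v_0(x)$ is exact.

Tsimpos, Sharp and Marzouk [1] asked whether this can be arranged without first computing a transport map. They expressed the absence of such computation by requiring independent endpoints. They constructed straight flows between Gaussians. They ruled them out for certain disconnected measures and, in one dimension, for well-separated targets when the paths have a prescribed modulus of continuity. Their open questions include obstructions for connected supports in higher dimension and the tradeoff between precomputation and inference cost.

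In practice, paths are often straightened by matching source and data points within a batch [5, 6]. For minibatch optimal transport, Boïté, Delon and Nadjahi [7] and Jeon [8] obtain rates in the batch size for discrete targets, and Chen and Levine [9] bound the regression variance and integration error. Another approach learns a curved interpolant [10]. These works analyze particular rules and leave open what a better rule could achieve.

Endpoint independence alone does not limit precomputation. Let $P_0=\mathcal N(0,I)$, and let $T$ be a $C^1$ bi-Lipschitz gradient of a convex function with $T_\#P_0=P$. For independent $X_0,X_1$, put
$$X_t=T_t(R_t),\qquad T_t=(1-t)\,\mathrm{id}+tT,\qquad R_t=\cos\tfrac{\pi t}2\,X_0+\sin\tfrac{\pi t}2\,T^{-1}(X_1).$$
Since $\dot R_t$ is centered and independent of $R_t$, the flow is $\phi_t=T_t$, which is straight. The transport map has merely moved from the coupling into the path. We therefore restrict what the process knows about $P$.

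> *How straight can a flow be if each sample path is built from only $k$ samples of the target?*

Our **main contributions** are the following.

1. **A sharp tradeoff.** We find the optimal rate as a joint function of batch size and speed, up to logarithms, in every dimension $d\ge2$ (Theorem 1.3).
2. **Optimal flows with independent endpoints.** One rule with independent endpoints attains this rate for all targets on the cube. In the worst case, coupling the endpoints gains at most a logarithmic factor.
3. **An obstruction for all interpolants and couplings.** It allows fully supported targets in any dimension and needs no modulus of continuity (Theorem 4.2). It gives exponential lower bounds in high dimension, even with precomputation (Corollary 4.3).

Our lower bounds move the low-go zone of [1] from time to the weights of a mixture. There we apply the polynomial method of query complexity [13, 14]. The upper bound uses dyadic transport estimates as in [11] and unbiased estimation of approximating polynomials as in [16, 17]. Its quadratic gain at large speed is modeled on quantum amplitude estimation [15], although everything here is classical.

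### 1.1 Preliminaries

Sources have a finite first moment, and $\|\cdot\|_p$ is the norm of $L^p(P_0;\mathbb R^d)$. Further conventions are in Appendix A.

**Definition 1.1.** A *batch interpolant of size $k$* is a measurable map $F$ together with a noise law $Q$, neither depending on the target. For a target $P$ it induces
$$X_t=F(t,X_0,Y_1,\dots,Y_k,Z),\qquad (X_0,\mathbf Y,Z)\sim P_0\otimes P^{\otimes k}\otimes Q .$$
It is *admissible* on a convex class $\mathcal P$ if, for every $P\in\mathcal P$:

1. the paths are absolutely continuous and start at $X_0$, with $X_1\sim P$ and $\mathbb E\int_0^1|\dot X_t|\,dt<\infty$;
2. there is an *initial velocity* $v_0^P\in L^1(P_0)$ such that, for all $f\in C_c(\mathbb R^d;\mathbb R^d)$,
$$\lim_{t\downarrow0}\frac1t\int_0^t\mathbb E[f(X_s)\cdot\dot X_s]\,ds=\int f\cdot v_0^P\,dP_0 .\tag{1}$$

It has *speed $L$* if $\mathbb E|\dot X_t|^2\le L^2$ for every $P\in\mathcal P$ and almost every $t$. The value $L=\infty$ imposes no restriction.

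The generalized interpolants of [1] are the case $k=1$, $X_1=Y_1$. For a minibatch coupling, $Z$ contains the other source points and $X_1$ is the point matched to $X_0$. Identity (1) holds with the usual $v_0$ whenever the paths are affine or $v$ is continuous near $t=0$. It therefore allows noise of size $\sqrt t$, as used in [1].

**Definition 1.2.** The *one-step generator* is $G_P=\mathrm{id}+v_0^P$. Its error and, when the flow exists, the *straightness defect* are
$$\mathrm{err}_p(P)=W_p\big((G_P)_\#P_0,\,P\big),\qquad \Delta_p(P)=\int_0^1\|\partial_t\phi_t-v_0^P\|_p\,dt .$$

We have $\mathrm{err}_p\le\|\phi_1-G_P\|_p\le\Delta_p$. For $C^2$ trajectories, also $\Delta_p\le\int_0^1\|\partial_t^2\phi_t\|_p\,dt$. We prove lower bounds for $\mathrm{err}_p$ and upper bounds for $\Delta_p$.

**Theorem 1.3.** *Let $d\ge2$ and $1\le p<\infty$. There are $k_0,L_0,c,C>0$, depending only on $d$ and $p$, with the following property. For $k\ge k_0$ and $L\in[L_0,\infty]$, put*
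$$n=k\min\{k,\log L\}.$$

*(a) For every source, every batch interpolant of size $k$ and speed $L$ that is admissible on $\mathcal P([0,1]^d)$ satisfies*
$$\sup_P\mathrm{err}_p(P)\ge c\,n^{-1/(d\vee2p)}(\log n)^{-3}.$$
*This part also holds for $d=1$.*

*(b) There is such an interpolant, with source $\mathcal N(0,I)$ and $X_1=Y_1$, for which*
$$\sup_P\Delta_p(P)\le C\varrho_n,\qquad \varrho_n=\begin{cases}n^{-1/(d\vee2p)},&d\ne2p,\\ n^{-1/d}(\log n)^{4/p},&d=2p.\end{cases}$$

Up to logarithms, this is the rate of an empirical measure with $n$ points [11]. A batch is thus worth about $k$ samples at bounded speed and $k^2$ samples at unbounded speed, and the full gain requires exponentially large speed. Affine paths from a Gaussian source have speed at most $2\sqrt d$. No matching rule can therefore improve their worst-case rate $k^{-1/(d\vee 2p)}$ by more than logarithms.

## 2 Polynomial structure of one-step generators

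For $t>0$, the velocity is a ratio of two quantities that depend on $P$. At $t=0$ the denominator is the fixed source, which makes $G_P$ rigid. Proofs are in Appendix B. Write
$$\delta_m=2kL\,e^{-m^2/(2k)}\quad(m<k),\qquad\delta_m=0\quad(m\ge k).$$

**Lemma 2.1.** *Consider an interpolant of size $k$ and speed $L$, admissible on $\mathcal P$.*

*(a) On mixtures $P_w=\sum_iw_i\nu_i$ of finitely many members of $\mathcal P$, the map $w\mapsto G_{P_w}\in L^1(P_0)$ is a polynomial of degree at most $k$.*

*(b) On a segment $P^s=(1-s)P+sP'$ in $\mathcal P$, for each integer $m\ge1$ there is an $L^1(P_0)$-valued polynomial $H$ of degree at most $m$ with $\sup_{s\in[0,1]}\|G_{P^s}-H(s)\|_1\le\delta_m$.*

Part (b) is analogous to the approximation of $x^k$ in degree about $\sqrt k$ [18]. Part (a) already shows that exact straightness is exceptional, whether or not the targets are multimodal.

**Proposition 2.2.** *Let $P\ne P'$ in $\mathcal P$ have finite second moments. Then $\mathrm{err}_1(P^s)=0$ for at most $2k$ values of $s$.*

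In particular, a fixed admissible interpolant of size one cannot be straight for two such targets and also for a proper mixture of them.

## 3 Existence

We prove Theorem 1.3(b) by approximating one transport rule in two ways: as an average over batches, and as the flow of a process with independent endpoints. Proofs are in Appendix C. Put
$$\gamma=\mathcal N(0,I),\quad h=n^{-1/d},\quad J=\lceil\log_2n\rceil,\quad K=\lceil Jh^{-p}\rceil,\quad\mathcal U=\{\tfrac1K,\tfrac2K,\dots,1\}^J .$$

Bisect the cube $J$ times, cycling through the coordinates. This gives nested partitions into cells $I_b$ indexed by binary words, with $\operatorname{diam}I_b\le C2^{-|b|/d}$. Cells with $|b|=J$ are *leaves*, and $y_b$ is the center of a leaf. Let $q_b=P(I_{b0})/P(I_b)$, with $0/0=1/2$.

A *seed* $u\in[0,1]^J$ selects a leaf by the descent
$$b_j=\mathbf 1\{u_j>q_{b_{<j}}\},\qquad j=1,\dots,J.\tag{2}$$
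Write $T_P(u)=y_b$ for the center of that leaf.

### 3.1 Approximating the descent from a batch

**Proposition 3.1.** *With $k,L,n$ as in Theorem 1.3, there is a function $g(u,\mathbf Y)\in\mathbb R^d$, depending on the batch only through the leaves containing its points, with the following properties. For every $P$ on the cube and $u\in\mathcal U$,*
$$\bar g_P(u):=\mathbb E\,g(u,\mathbf Y)\in[0,1]^d,\qquad\mathbb E|g(u,\mathbf Y)|^2\le dL .$$
*Moreover, $|\mathcal U|^{-1}\sum_{u\in\mathcal U}|\bar g_P(u)-T_P(u)|^p\le C\varrho_n^p$.*

The function $g$ is a signed combination of leaf centers. Cancellation between batches lets its mean resolve cell masses more finely than a single batch can.

### 3.2 Realizing the descent as a flow

**Proposition 3.2.** *Let $d\ge2$ and $n\ge8^d$. There are an admissible interpolant of size one and speed $C$, and a Borel map $u:\mathbb R^d\to\mathcal U$, such that:*

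1. *the source is $\gamma$, $X_1=Y_1$, and the paths are constant on $[0,h]$;*
2. *$u_\#\gamma$ is within $h^p$ of uniform in total variation;*
3. *for every $P$ on the cube, the velocity is locally Lipschitz in space for $t<1$, and*
$$\|\partial_t\phi_t-(T_P\circ u-\mathrm{id})\|_p\le\begin{cases}Ch,&t\in(3h,1-h),\\ C,&\text{for almost every other }t.\end{cases}$$

The process stores a seed in small displacements along $J$ generic directions. It then overwrites the entries of the seed, one at a time, with the bits of the leaf containing $Y_1$. Each overwrite takes place on separated parallel lines, where the induced flow preserves ranks and so carries out one step of (2). Afterwards the process travels along segments that do not collide.

To obtain Theorem 1.3(b), we add a short initial excursion whose mean velocity is approximately $\bar g_P\circ u-\mathrm{id}$. Without it, the flow is already straight in the weaker sense of [4].

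**Corollary 3.3.** *For $d\ge2$ and $\varepsilon>0$, a single interpolant of size one with independent endpoints satisfies $\int_0^1\|\partial_t\phi_t-(\phi_1-\mathrm{id})\|_2^2\,dt\le\varepsilon$ for every target on the cube.*

Thus closeness to a chord needs no batch. The batch is needed to make the initial velocity point along that chord.

## 4 Impossibility

As the weight of a mode grows, some outputs $G_P(x)$ must move into it through a region of negligible target mass. A polynomial cannot cross this region quickly, so a definite fraction of outputs lies in it. The proofs, in Appendix D, never use the condition $X_1\sim P$.

### 4.1 Two modes

**Theorem 4.1.** *Let $P^s$ put mass $1-s$ at the origin and mass $s$ at a unit vector. There is $c_p>0$ such that every admissible interpolant of size $k$ and speed $L$ on this segment satisfies, for all integers $m\ge1$,*
$$\sup_s\mathrm{err}_p(P^s)^p\ge c_p/m-p\,\delta_m .$$

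For $p=1$ and bounded speed, this is of order $(k\log k)^{-1/2}$. For comparison, minibatch optimal transport has one-step error $k^{-1/2+o(1)}$ on two equally weighted atoms on the line [7].

### 4.2 Many modes

Let $y_1,\dots,y_M$ have pairwise distances at least $8r$. Let $\nu_i$ be a probability measure giving mass at least $1-\epsilon$ to the closed ball of radius $r$ about $y_i$. Put $P_w=\sum_iw_i\nu_i$ and $c_0=10^{-5}$.

**Theorem 4.2.** *Consider an admissible interpolant of size $k$ and speed $L$ on these mixtures. Let $R\ge r$ bound the first moment of every $\nu_i$ and every $\|G_{P_w}\|_1$. Suppose the integers $m,D\ge1$ satisfy $M\ge4m^2$ and*
$$\epsilon+\frac Mr\Big(\delta_m+R\Big(\frac{2m^2}M\Big)^{D}\Big)\le\frac{c_0}{D^2}.\tag{3}$$
*Then, for $w$ uniform on the simplex,*
$$\mathbb P\Big(\mathrm{err}_1(P_w)\le\frac{c_0r}{D^2}\Big)\le\exp\Big(-\frac{c_0\,rM}{D^2R\,m^2}\Big).$$

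The interpolant may know the modes exactly; only the weights are unknown. The proof has four steps. We first reduce the degree to $D$ while one weight ranges over $[0,2/M]$. We then show that this mode contributes error of order $1/(D^2M)$. The low-go zones of different modes are disjoint, so these errors add. Finally, exponential tilting gives the probability bound.

That bound is small enough for a union bound over a very large family of interpolants.

**Corollary 4.3.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $\sigma\in[0,1/10]$, and let $\mathcal G$ consist of the mixtures of $\mathcal N(y,\sigma^2I)$ over $y\in\{\pm1\}^d$.*

*(a) Every interpolant of size $k\le e^{d/50}$ that is admissible on $\mathcal G$, with any source and speed, has $\mathrm{err}_1(P)\ge c\sqrt d$ for some $P\in\mathcal G$.*

*(b) Consider a list of $2^B$ such sources and interpolants, with $B\le e^{d/50}$, each satisfying $\sup_{P\in\mathcal G}\|G_P\|_1\le e^{d/50}$. Then one $P\in\mathcal G$ has $\mathrm{err}_1(P)\ge c\sqrt d$ for every member of the list.*

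Part (b) permits arbitrary computation on the whole target, provided the result is stored in $B$ bits. The result could be, for example, a learned source, matching cost or interpolant. In contrast, the ordinary affine interpolant with $k=1$ and no precomputation reaches every such target when its ODE is solved exactly.

**Remark 4.4.** If $\dot X_0$ exists and has second moment at most $L^2$, averaging it over many batches estimates $G_P$. For $d>2$, lower bounds for distribution estimation [12] then give an error of order at least $(kL^2)^{-1/(d-2)}$. That reduction misses the exponent, loses a power of $L$, and says nothing at infinite speed.

## 5 Conclusion and discussion

For $d\ge2$, the worst-case quality of a one-shot flow is determined, up to logarithms, by the effective sample size $k\min\{k,\log L\}$. Independent endpoints suffice to attain it.

The results concern exact population velocities and worst-case targets. The construction in Section 3 establishes the optimal rate but is not a practical training method, since its velocity has very large Lipschitz constants and is only piecewise smooth in time. Methods whose regression labels depend on a trained model, such as distillation and reflow, are covered only through Corollary 4.3(b).

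**Open questions.**

1. Which logarithmic factors in Theorem 1.3 are necessary?
2. What is the optimal rate for the total acceleration, or for $\Delta_p$ when $d=1$? Our lower bound applies to both, but our upper bound does not.
3. How does the tradeoff change for smooth or log-concave targets?

## Appendix A. Setup and notation

Unless stated otherwise, $c$ and $C$ depend only on $d$ and $p$. We write $\mu(f)=\int f\,d\mu$, and also use $\|\cdot\|_p$ for random variables. We take $L_0\ge e$, so that $k\le n\le k^2$.

We use three classical inequalities [19]. The vector-valued forms follow by applying linear functionals. Let $H$ be a polynomial of degree at most $m$ with values in a Banach space, complexified where needed.

- *Markov.* On an interval $I$, $\sup_I\|H'\|\le2m^2|I|^{-1}\sup_I\|H\|$.
- *Bernstein–Walsh.* For $z\in\mathbb C$, $\|H(z)\|\le e^{mb}\sup_{[0,1]}\|H\|$, where $b\ge0$ and $\cosh b=|z|+|1-z|$.
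- *Bernstein.* A trigonometric polynomial $f$ of degree at most $m$ satisfies $\|f'\|_\infty\le m\|f\|_\infty$.

We also use the representation formula [20, Proposition 8.1.8]. Suppose $\mathbb E\int_0^1|\dot X_t|\,dt<\infty$, and that on compact subsets of $[0,1)\times\mathbb R^d$ the conditional velocity is bounded and spatially Lipschitz. The marginals solve the continuity equation, so the flow exists uniquely for $P_0$-almost every initial point, and $\phi_t(X_0)$ has the law of $X_t$. Its trajectories have finite length and therefore extend to $t=1$.

## Appendix B. Proofs for Section 2

**Proof of Lemma 2.1.** (a) Let $A_{f,t}(w)$ be the time average in (1) for the target $P_w$. Expanding $P_w^{\otimes k}$ shows that $A_{f,t}$ is a polynomial of degree at most $k$. Its terms are integrable because each $\nu_i$ is dominated by a multiple of the uniform mixture.

These polynomials form a finite-dimensional space. Hence there are nodes $w^{(l)}$ in the simplex and polynomials $\ell_l$ of degree at most $k$ such that $A(w)=\sum_l\ell_l(w)A(w^{(l)})$ for every $A$ in that space. Letting $t\downarrow0$ and varying $f$ gives $v_0^{P_w}=\sum_l\ell_l(w)\,v_0^{P_{w^{(l)}}}$.

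(b) We may assume $m<k$ and $L<\infty$. For complex $z$, the measure $|1-z|P+|z|P'$ is $|z|+|1-z|$ times a member of the segment. Taking absolute values in the expansion gives
$$|A_{f,t}(z)|\le\|f\|_\infty L\,(|z|+|1-z|)^k ,$$
and this bound passes to the limit $t\downarrow0$. At $z=\sin^2((\theta+ib)/2)$ we have $|z|+|1-z|=\cosh b\le e^{b^2/2}$.

Write $v_0^{P^s}=\sum_{j=0}^ka_j\cos j\theta$ for $s=\sin^2(\theta/2)$. Shift the contour in the $j$th Fourier coefficient by $b=j/k$, and take the supremum over $\|f\|_\infty\le1$. This gives
$$\|a_j\|_1\le2Le^{kb^2/2-jb}=2Le^{-j^2/(2k)}.$$
Truncating at $j=m$ and adding the identity map gives $H$. ∎

**Proof of Proposition 2.2.** Suppose there are $2k+1$ such values. Interpolating at $k+1$ of them shows that $s\mapsto G_{P^s}$ has coefficients in $L^2(P_0)$. If its degree is $j\ge1$, then $\|G_{P^s}\|_2^2$ has degree exactly $2j\le2k$. But it agrees at $2k+1$ points with the affine function $\int|x|^2dP^s$, which is impossible. So $G_{P^s}$ is constant in $s$, and $P=P'$. ∎

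## Appendix C. Proofs for Section 3

**Lemma C.1.** *Let $1\le m\le\ell$ and $a=em/\sqrt\ell$. There is a map $\hat\kappa$ from $\{0,1\}^\ell$ to signed measures on $[0,1]$ with the following properties. If $\xi$ has independent Bernoulli$(s)$ entries, then $\kappa(s):=\mathbb E\hat\kappa(\xi)$ is a probability measure, and*
$$\int|\hat s-s|\,\kappa(s)(d\hat s)\le C\Big(\frac{\sqrt s}m+\frac1{m^2}\Big),\qquad\big(\mathbb E\|\hat\kappa(\xi)\|^2\big)^{1/2}\le e^{2a+a^2},$$
*where $\|\cdot\|$ is the total variation norm.*

*Proof.* Let $\vartheta\in[-\pi,\pi]$ have the Jackson density $\mathcal J$. This is an even nonnegative trigonometric polynomial of degree at most $m$, with $\mathbb E\vartheta^2\le C/m^2$ [19]. For $s=\sin^2(\theta/2)$, let $\kappa(s)$ be the law of $\hat s=\sin^2((\theta+\vartheta)/2)$. Since $|\sqrt{\hat s}-\sqrt s|\le|\vartheta|/2$, the first bound holds.

The measure $\kappa(s)$ is the image of $\frac12[\mathcal J(\alpha-\theta)+\mathcal J(\alpha+\theta)]\,d\alpha$ under $\alpha\mapsto\sin^2(\alpha/2)$. It is even in $\theta$, so it is a polynomial in $s$ of degree at most $m$. Define $\hat\kappa$ by replacing each $s^j$ with $\binom\ell j^{-1}\sum_{|S|=j}\prod_{i\in S}\xi_i$. This is unbiased, and for every $s$,
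$$\hat\kappa(\xi)=\sum_{j\le m}\frac{\kappa^{(j)}(s)}{j!}V_j,\qquad V_j=\binom\ell j^{-1}\sum_{|S|=j}\prod_{i\in S}(\xi_i-s).$$
Indeed, both sides are symmetric and multi-affine in $\xi$, and they agree on the diagonal.

Put $\varsigma=\sqrt{s(1-s)}$. The case $\varsigma=0$ is immediate. By orthogonality, $\|V_j\|_2=\varsigma^j\binom\ell j^{-1/2}\le\varsigma^j(j/\ell)^{j/2}$. By Cauchy–Schwarz,
$$(|s+z|+|1-s-z|)^2\le\frac{|s+z|^2}s+\frac{|1-s-z|^2}{1-s}=1+\frac{|z|^2}{\varsigma^2}.$$
Bernstein–Walsh therefore gives $\|\kappa(s+z)\|\le e^{m|z|/\varsigma}$. Cauchy's estimate with radius $j\varsigma/m$ yields $\|\kappa^{(j)}(s)\|/j!\le(em/(j\varsigma))^j$. Hence
$$\big(\mathbb E\|\hat\kappa\|^2\big)^{1/2}\le1+\sum_{j\ge1}\frac{a^j}{j^{j/2}}\le1+a\sum_{i\ge0}\frac{a^i}{\sqrt{i!}}\le1+\sqrt2\,ae^{a^2}\le e^{2a+a^2}.\qquad∎$$

**Proof of Proposition 3.1.**

**Step 1: Construction.** For a small absolute constant $c_1\le1/5$, put
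$$\lambda_j=\min\{j,J+1-j\}^{-3},\qquad\ell_j=\lfloor k\lambda_j/5\rfloor,\qquad m_j=\lfloor c_1\sqrt n\,\lambda_j\rfloor .$$
Then $2\sum_j\ell_j\le k$, and $1\le m_j\le\ell_j$ for $k\ge k_0$. Reserve two blocks of $\ell_j$ batch points for each level $j$, with all blocks disjoint.

For $|b|=j-1$, apply Lemma C.1 with parameters $(m_j,\ell_j)$ to the indicators of $I_{b0}$ on the first block and of $I_{b1}$ on the second. This gives $\hat\kappa_{b0}$ and $\hat\kappa_{b1}$. Let $\hat\pi_{b0}$ and $\hat\pi_{b1}$ be the masses that $\hat\kappa_{b0}\otimes\hat\kappa_{b1}$ assigns to $\{(s_0,s_1):u_j\le s_0/(s_0+s_1)\}$ and to its complement. Define
$$g(u,\mathbf Y)=\sum_{|b|=J}y_b\prod_{j=1}^J\hat\pi_{b_{\le j}}.$$

**Step 2: Second moment.** Put $\Sigma_j=\sum_{|b|=j}\prod_{i\le j}|\hat\pi_{b_{\le i}}|$ and $a_j=em_j/\sqrt{\ell_j}$. We have $|\hat\pi_{b0}|+|\hat\pi_{b1}|\le\|\hat\kappa_{b0}\|\|\hat\kappa_{b1}\|$. Minkowski's inequality, conditional on the earlier blocks, gives
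$$\|\Sigma_j\|_2\le e^{4a_j+2a_j^2}\|\Sigma_{j-1}\|_2 .$$
Now $a_j^2\le10e^2c_1^2\lambda_jn/k$, the sum $\sum_j\sqrt{\lambda_j}$ is bounded, and $1\le n/k\le\log L$. For small $c_1$ we get $\sum_j(4a_j+2a_j^2)\le\frac12\log L$. Since $|g|\le\sqrt d\,\Sigma_J$, it follows that $\mathbb E|g|^2\le dL$.

**Step 3: Accuracy.** The factors in each product use different blocks. Thus $\bar g_P(u)$ is the mean leaf center reached by (2) with the random thresholds
$$\hat q_b=\frac{\hat s_{b0}}{\hat s_{b0}+\hat s_{b1}},$$
where the $\hat s_b\sim\kappa(P(I_b))$ are independent and $\kappa$ has parameter $m_{|b|}$. In particular, $\bar g_P(u)$ lies in the cube. Since $\hat q_b\hat s_{b1}=(1-\hat q_b)\hat s_{b0}$,
$$P(I_b)\,|\hat q_b-q_b|\le|\hat s_{b0}-P(I_{b0})|+|\hat s_{b1}-P(I_{b1})|.$$

Run both descents with the same uniform seed in $[0,1]^J$. The probability that they first differ at level $j$ is at most
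$$\sum_{|b|=j-1}P(I_b)\,\mathbb E|\hat q_b-q_b|\le C\Big(\frac{2^{j/2}}{m_j}+\frac{2^j}{m_j^2}\Big).$$
That probability is also at most one, so it is at most $C2^{j/2}/m_j$. On this event, the two outputs are within $C2^{-j/d}$.

Rounding the seed up to $\mathcal U$ changes each descent with probability at most $J/K\le h^p$. By Jensen's inequality, the required average is at most
$$Ch^p+\frac C{\sqrt n}\sum_{j=1}^J\lambda_j^{-1}2^{j(1/2-p/d)}.$$
The sum is $O(1)$ if $d<2p$, $O(J^4)$ if $d=2p$, and $O(n^{1/2-p/d})$ if $d>2p$. ∎

**Proof of Proposition 3.2.**

**Step 1: Geometry.** Let $0<\sigma\le h$ be a parameter, chosen last. Using an auxiliary $\Xi'\sim\gamma$, put $\Xi=\sigma X_0+\sqrt{1-\sigma^2}\,\Xi'$ and $W=X_0-\sigma\Xi$. Then $\Xi\sim\gamma$ and $W\sim\mathcal N(0,(1-\sigma^2)I)$ are independent.

Round $W$ to a grid of mesh $h$ inside a sufficiently large ball, and to zero outside it. This gives a variable $A$ with values in a finite set $\mathcal A$, which does not depend on $\sigma$, and $\|A-W\|_{p\vee2}\le Ch$.

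Choose vectors $\zeta_1,\dots,\zeta_J$ with $0<|\zeta_j|\le h/J$ such that:

- **(G1)** For each $j$, the lines $a+\sum_{i\ne j}\xi_i\zeta_i+\mathbb R\zeta_j$, indexed by $a\in\mathcal A$ and $\xi_i\in\{0,\frac1K,\dots,1\}$, are pairwise disjoint.
- **(G2)** For leaves $b\ne b'$ and $a,a'\in\mathcal A$, the vector $a-a'+\sum_i(b_i-b_i')\zeta_i$ is not a multiple of $y_b-y_{b'}$.

Because $d\ge2$, each of the finitely many possible violations confines $(\zeta_j)_j$ to a proper algebraic subset. Such a choice therefore exists.

**Step 2: The process.** Let $U$ be an independent uniform element of $\mathcal U$, and let $B$ index the leaf containing $Y_1$. Put
$$N_j=A+\sum_{i\le j}B_i\zeta_i+\sum_{i>j}U_i\zeta_i,\qquad t_j=2h+jh/J,\qquad0\le j\le J .$$
Define a continuous piecewise affine path $\Gamma$ as follows. It equals $W$ on $[0,h]$ and then visits $N_j$ at time $t_j$. On $[3h,1-h]$ it equals $N_J+(t-3h)(y_B-N_J)$. It then moves affinely to $Y_1$. Set
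$$X_t=\Gamma_t+\sigma\min\{1,(1-t)/h\}\,\Xi .$$

This path joins $X_0$ to $Y_1$. Since $|Y_1-y_B|\le Ch$, each piece satisfies $\|\dot X_t\|_{p\vee2}\le C$. The path $\Gamma$ is independent of $\Xi$, so for $t<1$ the velocity is a ratio of Gaussian convolutions with positive denominator. It is locally bounded and locally Lipschitz in space, and Appendix A applies.

Write $\Phi_t=\phi_t(X_0)$. Any statement about the law at a single time transfers from $X_t$ to $\Phi_t$. In particular, $\|\dot\Phi_t\|_p=\|v_t(X_t)\|_p\le C$. This proves the bound outside $(3h,1-h)$.

Below, $o(1)$ refers to $\sigma\to0$ with all other choices fixed, uniformly in $P$.

**Step 3: Labels and conserved quantities.** By (G1), the points $a+\sum_{i\le j}b_i\zeta_i+\sum_{i>j}u_i\zeta_i$ are distinct. The *label* of $x$ at time $t_j$ is the index $(a,b_{\le j},u_{>j})$ of the nearest one, with ties broken by a fixed rule. The label of $X_{t_j}$ is $(A,B_{\le j},U_{>j})$ with probability $1-o(1)$.

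Up to time $t_0$, the flow does not depend on $P$. Define $u(x)$ to be the seed in the label of $\phi_{t_0}(x)$. Its law is within $o(1)$ of uniform.

For a Lipschitz $C^1$ function $\Psi$, we have $\mathbb E[\frac d{dt}\Psi(t,X_t)\mid X_t]=(\partial_t\Psi+v\cdot\nabla\Psi)(t,X_t)$. Hence
$$\mathbb E|\Psi(t'',\Phi_{t''})-\Psi(t',\Phi_{t'})|\le\int_{t'}^{t''}\mathbb E\Big|\mathbb E\Big[\tfrac d{dt}\Psi(t,X_t)\,\Big|\,X_t\Big]\Big|\,dt .\tag{4}$$

**Step 4: One level of the descent.** Work on $[t_{j-1},t_j]$. For $\iota=(a,b_{<j},u_{>j})$, let $E_\iota$ be the event $(A,B_{<j},U_{>j})=\iota$. On this event, $\Gamma_t$ stays on the corresponding line in (G1).

Choose $\delta>0$ and smooth cutoffs $\chi_\iota$ with values in $[0,1]$ and bounded gradients. We require $\chi_\iota=1$ within $\delta$ of its own line and $\chi_\iota=0$ within $\delta$ of the others. Outside the event $\{|\sigma\Xi|\ge\delta\}$, which has probability $o(\sigma)$,
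$$\chi_\iota(X_t)=\mathbf 1_{E_\iota},\qquad\nabla\chi_\iota(X_t)=0 .$$
By (4) with $\Psi=\chi_\iota$, the part $\iota$ of the label of $\Phi$ is unchanged with probability $1-o(1)$.

Let $\hat\zeta=\zeta_j/|\zeta_j|$, and let $\mathsf N$ be the standard normal distribution function. When $\mathbb P(E_\iota)>0$, define the *rank*
$$\mathcal R_\iota(t,x)=\mathbb E\big[\mathsf N\big(\hat\zeta\cdot(x-\Gamma_t)/\sigma\big)\,\big|\,E_\iota\big].$$
This is the conditional distribution function of $\hat\zeta\cdot X_t$ at $\hat\zeta\cdot x$. Its first derivatives are $O(1/\sigma)$.

Given $E_\iota$, the component of $X_t$ orthogonal to $\hat\zeta$ is independent of $(\Gamma,\hat\zeta\cdot\Xi)$. Bayes' formula gives
$$\mathbb E[\hat\zeta\cdot\dot X_t\mid X_t=x,E_\iota]=-\frac{\partial_t\mathcal R_\iota(t,x)}{\hat\zeta\cdot\nabla\mathcal R_\iota(t,x)}.$$
Thus $\mathbf 1_{E_\iota}\frac d{dt}\mathcal R_\iota(t,X_t)$ has conditional mean zero given $X_t$. It differs from $\frac d{dt}(\chi_\iota\mathcal R_\iota)(t,X_t)$ only on an event of probability $o(\sigma)$, and there by $O(1/\sigma)$. By (4) with $\Psi=\chi_\iota\mathcal R_\iota$, the rank of $\Phi$ changes by $o(1)$ in probability.

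Given $E_\iota$, the rank of $X_t$ is uniform on $[0,1]$. At time $t_{j-1}$, the conditional law is an equal mixture of $K$ Gaussians, ordered along $\hat\zeta$ by $U_j$. At time $t_j$, it is a mixture of two Gaussians ordered by $B_j$, with weights $q=q_{b_{<j}}$ and $1-q$. At midpoints between consecutive centers, the rank is within $o(1)$ of the cumulative weight. Therefore, with probability $1-o(1)$, labels and ranks satisfy
$$u_j=\lceil K\mathcal R_\iota\rceil/K\ \text{ at }t_{j-1},\qquad b_j=\mathbf 1\{\mathcal R_\iota>q\}\ \text{ at }t_j .$$

Each statement concerns a single time, so it holds for $\Phi$. Conservation of rank then gives $b_j=\mathbf 1\{u_j>q\}$, unless the initial rank is within $o(1)$ of $[q-1/K,q]$. The total failure probability is at most $1/K+o(1)$.

Summing over $j$, the leaf $b$ in the label of $\Phi_{3h}$ satisfies
$$\mathbb P\big(y_b\ne T_P(u(X_0))\big)\le J/K+o(1)\le h^p+o(1).\tag{5}$$

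**Step 5: Travel.** On $[3h,1-h]$, the path $\Gamma$ follows one of finitely many trajectories indexed by $(a,b)$. Each has a constant velocity $V_{a,b}$. No two meet at the same time: this follows from (G2) if $b\ne b'$, and from $t-3h<1$ if $b=b'$.

Choose smooth cutoffs $\chi_{a,b}(t,x)$ with disjoint supports, each equal to one near its trajectory, and put $\Psi=\sum\chi_{a,b}V_{a,b}$. By conditional Jensen,
$$\|v_t(X_t)-\Psi(t,X_t)\|_p\le\|\dot X_t-\Psi(t,X_t)\|_p=o(1).$$
The function $\Psi$ is bounded, and its derivatives vanish near the trajectories. So (4) gives $\|\Psi(t,\Phi_t)-\Psi(3h,\Phi_{3h})\|_p=o(1)$. Both bounds are uniform in $t$. Consequently
$$\|\dot\Phi_t-(y_b-\Phi_{3h})\|_p=o(1),$$
with $b$ as in (5). Combine this with (5) and $\|\Phi_{3h}-X_0\|_p\le Ch$, and take $\sigma$ small enough. ∎

**Proof of Corollary 3.3.** The displacement $\phi_1-\mathrm{id}$ is the time average of $\partial_t\phi_t$. The integral is therefore at most $\int_0^1\|\partial_t\phi_t-(T_P\circ u-\mathrm{id})\|_2^2\,dt$. By Proposition 3.2 with $p=2$, this is at most $Ch$. ∎

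**Proof of Theorem 1.3(b).** Take $g$ from Proposition 3.1, and take the process and $u$ from Proposition 3.2. As $\mathbf y$ varies, there are only finitely many functions $x\mapsto g(u(x),\mathbf y)-x$. Approximate each within $h$ in $L^{p\vee2}(\gamma)$ by a function $V(\cdot,\mathbf y)\in C_c^\infty$.

For small $\tau<h$, replace the constant path on $[0,\tau]$ by
$$X_t=X_0+t(1-t/\tau)\,V(X_0,\mathbf Y).$$
This returns to $X_0$ at time $\tau$. Its speed is at most $\sqrt{dL}+\sqrt d+1$, so the whole process has speed $L$ if $L_0$ is large.

For small $\tau$, each map $X_0\mapsto X_t$ above is a diffeomorphism equal to the identity outside a compact set. The velocity is therefore smooth on $[0,\tau]\times\mathbb R^d$ and bounded by $\max|V|$, with $v_0(x)=\mathbb EV(x,\mathbf Y)$. Proposition 3.1 and the near-uniformity of $u_\#\gamma$ give
$$\|v_0-(T_P\circ u-\mathrm{id})\|_p\le C\varrho_n .\tag{6}$$

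Let $\Theta$ be the new flow map at time $\tau$. It preserves $\gamma$, and $|\Theta-\mathrm{id}|\le\tau\max|V|$. For $t\ge\tau$, the new flow is $\phi_t\circ\Theta$, where $\phi$ is the flow of Proposition 3.2.

Choose compact subsets of the level sets of $u$, with total mass at least $1-h^p$. They are a positive distance apart. For small $\tau$, we have $u(\Theta(x))=u(x)$ whenever both $x$ and $\Theta(x)$ lie in their union. Hence $\gamma(u\circ\Theta\ne u)\le2h^p$, uniformly in $P$.

Since $\Theta$ preserves $\gamma$, Proposition 3.2 and (6) now give
$$\Delta_p(P)\le3\tau\max|V|+Ch+C\varrho_n .$$
Take $\tau\max|V|\le h$ and use $h\le\varrho_n$. ∎

## Appendix D. Proofs for Section 4

**Proof of Theorem 4.1.** Put $E=\sup_s\mathrm{err}_p(P^s)$. Taking $c_p\le16^{-p}$, we may assume $E+\delta_m\le1/8$.

Let $H$ be the polynomial from Lemma 2.1(b). Let $f_x(\theta)$ be the component of $H(\sin^2(\theta/2))(x)$ along the given unit vector. This is a trigonometric polynomial of degree at most $m$. The integrals of $|f_x(0)|$ and $|f_x(\pi)-1|$ are each at most $1/8$. So $f_x(0)<1/2<f_x(\pi)$ on a set of $P_0$-measure at least $1/2$.

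Fix $x$ in this set, and put $\beta(a)=\min\{1,\operatorname{dist}(a,\{0,1\})\}$. If $\|f_x\|_\infty\le2$, Bernstein's inequality gives $\beta(f_x)\ge1/4$ on an arc of length $1/(4m)$ around a point where $f_x=1/2$. Otherwise it gives $|f_x|\ge3/2$ on an arc of length $1/(2m)$ around a maximizer of $|f_x|$.

The function $\beta^p$ is $p$-Lipschitz, so $\int\beta(f_x(\theta))^p\,dP_0\le E^p+p\delta_m$ for each $\theta$. Averaging over the circle gives $E^p+p\delta_m\ge4^{-p}/(16\pi m)$. ∎

Let $\psi$ and $\omega$ be the following continuous functions on $[0,\infty)$, interpolated linearly in the gaps. The function $\psi$ is $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The function $\omega$ is $1$ on $[2,3]$ and $0$ outside $(1,4)$.

**Lemma D.1.** *For a polynomial $f:[0,1]\to\mathbb R^d$ of degree at most $D$, with $D\ge1$,*
$$\Big|\int_0^1(2u-1)\,\psi(|f(u)|)\,du\Big|\le6D^2\int_0^1\omega(|f(u)|)\,du .$$

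*Proof.* If $\max|f|<3$, use $1-\psi=\omega$ on $[0,3]$ and $\int_0^1(2u-1)\,du=0$.

Otherwise, each component $I$ of $\{|f|<3\}$ has an endpoint where $|f|=3$. Markov's inequality gives $|f'|\le6D^2/|I|$ on $I$. Hence $2<|f|<3$ on a subinterval of length $|I|/(6D^2)$. Summing over components, the right side is at least the measure of $\{|f|<3\}$, which bounds the left side. ∎

**Proof of Theorem 4.2.** Write $E(w)=\mathrm{err}_1(P_w)$ and $\mu_w=(G_{P_w})_\#P_0$. The function $E$ is continuous by Lemma 2.1(a). Define
$$\psi_i=\psi(|\cdot-y_i|/r),\qquad\omega_i=\omega(|\cdot-y_i|/r),\qquad\eta_i(w)=|\mu_w(\psi_i)-w_i|+\mu_w(\omega_i).$$

**Step 1: Low degree on short segments.** Fix $i$ and a weight vector $w'$ with $w'_i=0$. Put $w(s)=(1-s)w'+s\mathbf e_i$, and take $H$ from Lemma 2.1(b). By (3), $\delta_m\le r/M$, so $\|H\|_1\le2R$ on $[0,1]$.

Bernstein–Walsh gives $\|H(z)\|_1\le2e^2R$ for $|z|\le m^{-2}$. The $j$th Taylor coefficient at zero thus has norm at most $2e^2Rm^{2j}$. Let $H_D$ be the Taylor polynomial of degree $D$. Since $2m^2/M\le1/2$, for $0\le s\le2/M$ we have
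$$\|G_{P_{w(s)}}-H_D(s)\|_1\le\delta_m+15R\Big(\frac{2m^2}M\Big)^D\le\frac{15c_0r}{MD^2}.\tag{7}$$

Markov's inequality gives $\|H'\|_1\le4Rm^2$ on $[0,1]$. Also $W_1(P_{w(s)},P_{w(s')})\le2R|s-s'|$. So the oscillation of $E(w(s))$ on $[0,2/M]$ is at most
$$\frac{8Rm^2}M+2\delta_m+\frac{4R}M\le\beta:=\frac{14Rm^2}M .\tag{8}$$

**Step 2: Crossing one low-go zone.** Apply Lemma D.1 to $u\mapsto(H_D(2u/M)(x)-y_i)/r$ and integrate over $x$. The functions $\psi_i$ and $\omega_i$ are $1/r$-Lipschitz, and $\int_0^1(2u-1)(2u/M)\,du=1/(3M)$. Using (7),
$$\frac1{3M}\le6D^2\int_0^1\eta_i(w(2u/M))\,du+\frac{105c_0}M .$$
Therefore, for every $i$ and $w'$,
$$\int_0^1\eta_i(w(2u/M))\,du\ge\frac1{36D^2M}.\tag{9}$$

**Step 3: Adding the modes.** The open balls $B(y_i,4r)$ are disjoint. So $\sum_i\omega_i$ and every signed sum $\sum_i\pm\psi_i$ are $1/r$-Lipschitz. Moreover, $P_w(\sum_i\omega_i)\le\epsilon$ and $\sum_i|P_w(\psi_i)-w_i|\le2\epsilon$. Hence
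$$\sum_i\eta_i(w)\le2E(w)/r+3\epsilon .\tag{10}$$

**Step 4: Tilting.** Under the uniform law on the simplex, $w_i$ has density proportional to $(1-s)^{M-2}$. It is independent of the normalized remaining weights $w'$. On $[0,2/M]$, this density varies by a factor of at most $e^2$.

For $0\le\lambda\le1/\beta$, let $\mathbb E_\lambda$ denote expectation under the law with density proportional to $e^{-\lambda E(w)}$. Condition this law on $w'$ and on $w_i\le2/M$. By (8), the conditional density of $Mw_i/2$ is at least $e^{-3}$ on $[0,1]$.

Every $w$ has at least $M/2$ coordinates with $w_i\le2/M$. Thus (9) gives
$$\mathbb E_\lambda\sum_i\eta_i\ge\frac M2\cdot\frac{e^{-3}}{36D^2M}\ge\frac1{1500D^2}.$$
By (10) and (3), $\mathbb E_\lambda E\ge15c_0r/D^2$.

Since $\mathbb E_\lambda E=-\frac d{d\lambda}\log\mathbb E_0e^{-\lambda E}$, integrating in $\lambda$ gives $\mathbb E_0e^{-E/\beta}\le\exp(-15c_0r/(D^2\beta))$. The Chernoff bound now yields
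$$\mathbb P\big(E\le c_0r/D^2\big)\le\exp\big(-14c_0r/(D^2\beta)\big),$$
which is the claim. ∎

**Proof of Theorem 1.3(a).** We may assume $\sup_P\mathrm{err}_1(P)\le1$, so that $\|G_P\|_1\le R:=\sqrt d+1$. Take
$$m=\min\Big\{k,\Big\lceil\sqrt{2k\log(Ln^{10})}\,\Big\rceil\Big\}.$$
Then $\delta_m\le2n^{-9}$ and $m^2\le Cn\log n$. For large $k$, Theorem 4.1 gives
$$\sup_P\mathrm{err}_p(P)\ge c\,(n\log n)^{-1/(2p)}.$$

Next put $N=\lceil(4m^2)^{1/d}\rceil$. Take as modes the $M=N^d$ point masses on a grid of spacing $1/N$ in the cube. Then $\epsilon=0$, $r=1/(8N)$ and $M/r\le Cn^4$. With $D=\lceil9\log_2n\rceil$, the left side of (3) is $O(n^{-5})$, so (3) holds for large $k$.

The probability bound in Theorem 4.2 is less than one. Some $w$ therefore satisfies
$$\mathrm{err}_p(P_w)\ge\mathrm{err}_1(P_w)>c_0r/D^2\ge c\,(n\log n)^{-1/d}(\log n)^{-2}.$$
The larger of the two bounds proves the theorem. ∎

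**Proof of Corollary 4.3.** By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$. Greedy selection gives $M=\lceil e^{d/8}\rceil$ centers at pairwise Euclidean distance at least $\sqrt d$.

Apply Theorem 4.2 with $r=\sqrt d/8$, $R=e^{d/50}$, $m=k$ and $D=2$. Then $\delta_m=0$, and we may take $\epsilon=\mathbb P(\chi_d^2>25d/16)$, which tends to zero. The other term in (3) is
$$\frac{4Rk^4}{rM}\le\frac{4e^{-d/40}}r\to0 .$$
So for large $d$, an interpolant satisfying the moment bound has $\mathrm{err}_1(P_w)\le c_0\sqrt d/32$ with probability at most $\exp(-e^{d/16})$. A union bound over the list proves (b).

For (a), either the moment bound holds and (b) applies, or some $P\in\mathcal G$ has $\|G_P\|_1>e^{d/50}$. In the second case, $\mathrm{err}_1(P)\ge e^{d/50}-2\sqrt d\ge\sqrt d$. ∎
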